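\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\def\qed{\hfill \rule{4pt}{7pt}\medskip}
\def\pf{\noindent {\it Proof.} }
\def\wpk{\mathrm{wp}}
\def\ewp{\mathrm{ewp}}
\def\inv{\mathrm{inv}}
\def\des{\mathrm{des}}
\def\pk{\mathrm{pk}}
\def\Sn{\mathfrak{S}}
\begin{document}

\begin{center}
{\Large\bf Wide Peaks of Permutations and\\[6pt] the Painlev\'e Transcendents}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}:
A wide peak of a permutation $\pi$ is a peak of the sequence of adjacent sums
$\pi_i+\pi_{i+1}$. Wide peaks refine the peaks of patterns 132 and 231 studied by Fu and Li,
and they are counted by consecutive patterns of length four. We prove that their exponential
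generating function is a rational expression in $t$, $v(t)$ and $v'(t)$, where $v$ solves the third
Painlev\'e equation. For every weight of a wide peak other than $0$ and $1$, this generating
function is not classical in the sense of Umemura. In particular, it cannot be obtained by solving
any finite succession of linear differential equations. We express it through a sum over integer
partitions weighted by the Durfee square. For permutations of even length, the joint distribution
with the inversions of width two satisfies a $q$-Painlev\'e V equation. As consequences,
no context-free grammar generates the wide peak polynomials, and there is a finite set of
consecutive patterns whose avoiders have a differentially algebraic but nonclassical generating
function. By contrast, the bivariate generating functions of descents of width $k\geq2$ and of peaks of
odd width $k\geq 3$ satisfy no algebraic differential equation.

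\section{Introduction}

This paper concerns the question of which special functions are needed to count permutations by
local statistics. The known exact formulas come from linear differential equations. We show that a
simple refinement of peaks leads to a nonlinear equation which cannot be reduced to linear ones,
namely the third Painlev\'e equation.

Let $\Sn_n$ be the set of permutations $\pi=\pi_1\cdots\pi_n$ of $\{1,\ldots,n\}$, and put $\pi_0=0$.
An index $1\leq i<n$ with $\pi_{i-1}<\pi_i>\pi_{i+1}$ is an exterior peak. Write $\mathrm{ep}(\pi)$ for the number of them.

\begin{thm}\emph{\bf(Gessel \cite{OEIS})}
We have
\[
\sum_{n\geq0}\sum_{\pi\in\Sn_n}z^{\mathrm{ep}(\pi)}\frac{t^n}{n!}
=\frac{\sqrt{1-z}}{\sqrt{1-z}\cosh(t\sqrt{1-z})-\sinh(t\sqrt{1-z})}.
\]
\end{thm}

Fu and Li \cite{FL} separated the peaks according to which neighbor is higher. The pattern of the peak is 132 when
$\pi_{i-1}<\pi_{i+1}$, and 231 otherwise. Using a context-free grammar in the sense of Chen \cite{Chen},
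they expressed several joint distributions by parabolic cylinder functions, refining results of
Carlitz and Scoville \cite{CS} and of Elizalde and Noy \cite{EN03}. In the following special case,
$\mathrm{ep}_1$ and $\mathrm{ep}_2$ count the exterior peaks of the two patterns.

\begin{thm}\emph{\bf(Fu--Li \cite{FL})}
With $c=\frac{1-y}{2(x-y)}$ and $s=\frac{x-y}{2}t^2$, we have
\[
\sum_{n\geq0}\sum_{\pi\in\Sn_n}x^{\mathrm{ep}_1(\pi)}y^{\mathrm{ep}_2(\pi)}\frac{t^n}{n!}
=\frac{e^{s}}{{}_1F_1\left(c;\frac12;s\right)-t\,{}_1F_1\left(c+\frac12;\frac32;s\right)}.
\]
\end{thm}

Both series are quotients of solutions of linear differential equations with polynomial coefficients.
So are the formulas for longer consecutive patterns obtained from differential equations in \cite{EN03,EN12}.
Such functions are \emph{classical} in the sense of Umemura \cite{Um}. This means that they are obtained
from rational functions by finitely many of the following steps: arithmetic operations, differentiation,
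integration, solving an algebraic equation or a linear differential equation whose coefficients have
already been obtained, and substitution into an abelian function. At the other extreme, the ordinary
cluster series of the pattern 1423 satisfies no linear differential equation with polynomial
coefficients \cite{BCG}, and in fact no algebraic differential equation \cite{DFM}.

The Painlev\'e transcendents lie between these extremes. The parabolic cylinder functions give the
Riccati solutions of the fourth Painlev\'e equation \cite[Theorem 2.1]{OO}, so the work of Fu and Li
suggests asking whether a nonclassical solution can also be the generating function of a local statistic.
To our knowledge, no such example has been given. We find one by looking one entry further than they did.

Call $i$ a \emph{wide peak} of $\pi$ if
\[
\pi_{i-1}<\pi_{i+1}\quad\mbox{and}\quad\pi_i>\pi_{i+2},
\]
that is, if $i$ is a peak of the sequence of sums $\pi_j+\pi_{j+1}$. If $\pi_i>\pi_{i+1}$, then $i$ is a
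peak of pattern 132, and otherwise $i+1$ is a peak of pattern 231. In this way, wide peaks correspond
to the peaks that exceed the entry just beyond their higher neighbor. For instance, $2537146$ has
sums $7,8,10,8,5,10$, and of its two peak values $5$ and $7$ only the second gives a wide peak.

Let $\wpk(\pi)$ count the wide peaks with $2\leq i\leq n-2$. This is the total number of occurrences of the
consecutive patterns $1342$, $1423$, $1432$, $2341$, $2431$ and $3241$. Let $\ewp(\pi)$ count the
\emph{exterior} wide peaks, for which $i=1$ is also allowed. Define
\[
P_n(x,y)=\sum_{\pi\in\Sn_n}x^{2\,\ewp(\pi)+1}y^{n-2\,\ewp(\pi)},\qquad
Q_n(x,y)=\sum_{\pi\in\Sn_n}x^{2\,\wpk(\pi)+2}y^{n-1-2\,\wpk(\pi)}
\]
for $n\geq1$, with $P_0=x$ and $Q_0=y$. Thus a wide peak has relative weight $x^2/y^2$. Throughout,
\[
P(t)=\sum_{n\geq0}P_n\frac{t^n}{n!},\qquad Q(t)=\sum_{n\geq0}Q_n\frac{t^n}{n!},\qquad u=y^2-x^2.
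\]

\begin{thm}\label{main}
Let $v(t)$ be the unique power series with $v(0)=x+y$ that satisfies the third Painlev\'e equation
\begin{equation}\label{P3}
v''=\frac{(v')^2}{v}-\frac{v'}{t}+v^3-\frac{u^2}{v}.
\end{equation}
Then
\[
P(t)=\frac{v'+v^2-u}{2v},\qquad
Q(t)=\frac{v^2+u}{2v}+t\,\frac{(v^2-u)^2-(v')^2}{4v^2}.
\]
\end{thm}

The substitution $v=\sqrt u\,e^{\psi}$ turns \eqref{P3} into the radial sinh-Gordon equation
$\psi''+\psi'/t=2u\sinh2\psi$. Other solutions of this equation describe the scaled correlations
of the Ising model \cite{MTW}. The next result shows that Theorem \ref{main} cannot be simplified to a formula of the earlier kind.

\begin{thm}\label{nonclassical}
For all complex $x,y$ with $xy(x^2-y^2)\neq0$, neither $P(t)$ nor $Q(t)$ is classical.
\end{thm}

There is nevertheless an explicit formula. For an integer partition $\lambda$, let $d(\lambda)$ be the side of its
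Durfee square and let $H_\lambda$ be the product of its hook lengths. Write $P=X+Z$ and $Q=Y+U$, where
$X,Y$ are even in $t$ and $Z,U$ are odd.

\begin{thm}\label{tau}
Let
\[
\tau(t)=\sum_{\lambda}(-x^2)^{d(\lambda)}\,u^{|\lambda|-d(\lambda)}\,\frac{t^{2|\lambda|}}{H_\lambda^2},
\]
where the sum is over all partitions. Then $\tau$ is entire, and
\[
U=-\frac{\tau'}{2\tau},\qquad X^2=\frac{(tU)'}{2t},\qquad Y^2=X^2+u,\qquad Z^2=\frac t2\Bigl(\frac Ut\Bigr)'.
\]
The series $X,Y,Z$ begin with $x$, $y$, $xyt$, respectively.
\end{thm}

Following Davis \cite{Davis}, let $\inv_2(\pi)$ be the number of inversions of width two, that is, of pairs
$i<j$ with $j-i$ even and $\pi_i>\pi_j$. Put $[m]=1+q+\cdots+q^{m-1}$ and $[m]!=[1]\cdots[m]$.

\begin{thm}\label{qthm}
The series
\[
\mathcal Y(\theta)=y+\sum_{m\geq1}\frac{\theta^m}{\binom{2m}{m}[m]!^2}
\sum_{\pi\in\Sn_{2m}}x^{2\,\wpk(\pi)+2}y^{2m-1-2\,\wpk(\pi)}q^{\inv_2(\pi)}
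\]
satisfies
\begin{equation}\label{qP5}
\bigl(\mathcal Y(\theta)\mathcal Y(q\theta)-u\bigr)\bigl(\mathcal Y(q\theta)\mathcal Y(q^2\theta)-u\bigr)
=\frac{\bigl(\mathcal Y(q\theta)^2-u\bigr)^2}{1-(1-q)^2\theta\,\mathcal Y(q\theta)^2}.
\end{equation}
\end{thm}

After scaling by $\sqrt u$, this is a special case of the $q$-Painlev\'e V equation of Ramani,
Grammaticos and Hietarinta \cite{RGH}. Painlev\'e transcendents also occur in an avoidance problem without weights.

\begin{thm}\label{avoid}
There is a set of consecutive patterns of length $22$ such that the exponential generating function of the
permutations avoiding them satisfies an algebraic differential equation but is not classical.
\end{thm}

Finally, we consider some neighboring statistics. Let $\des_k(\pi)$ count the indices $1\leq i\leq n-k$ with
$\pi_i>\pi_{i+k}$. Its distribution is, up to a constant, a product of Eulerian polynomials \cite{SU,Davis}.
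Let $\pk_k(\pi)$ count the indices $1\leq i<n-k$ with $\pi_i<\pi_{i+k}$ and $\pi_{i+1}>\pi_{i+k+1}$.
Then $\pk_1$ counts ordinary interior peaks and $\pk_2=\wpk$.

\begin{thm}\label{widths}
Let $\mathrm{st}=\des_k$ with $k\geq2$, or $\mathrm{st}=\pk_k$ with $k\geq3$ odd. Then
$\sum_n\sum_{\pi\in\Sn_n}z^{\mathrm{st}(\pi)}t^n/n!$ satisfies no nontrivial algebraic differential
equation in $t$ with coefficients in $\mathbb C(z,t)$.
\end{thm}

We do not settle the case of $\pk_k$ with $k\geq4$ even.

Several earlier works are close to ours. Wide peaks depend only on the descents of the two subsequences in odd and even
positions. Carlitz, Scoville and Vaughan \cite{CSV} counted pairs of permutations by common rises and found Bessel functions.
Painlev\'e equations are familiar from a global statistic, the length of the longest increasing subsequence. For a fixed
bound on that length, the generating function is a determinant of Bessel functions \cite{Gessel}, which
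corresponds to a classical solution \cite{FW}, and a nonclassical solution appears in the limit law \cite{BDJ}.
The series $\tau$ is, up to an exponential factor, a Poissonized Plancherel average, and its determinantal
form in Frobenius coordinates is of the kind used in \cite{BOO}. The links between Bessel kernel determinants,
sums over partitions and Painlev\'e III are well established \cite{TW,GL}. Our contribution is their connection
with consecutive patterns.

Section \ref{sec2} introduces a labeling by signs and derives a recurrence from it. Section \ref{sec3} contains the proofs of
Theorems \ref{main}--\ref{qthm}. In Section \ref{sec4} we deduce $\gamma$-positivity for odd lengths, the nonexistence of a grammar,
and Theorem \ref{avoid}. Theorem \ref{widths} is proved in Section \ref{sec5}.

\section{Sign labelings}\label{sec2}

Let $\pi=\pi_1\cdots\pi_n$ be a word of distinct numbers, and let $a,b\in\{+,-\}$. For $n\geq2$, its sign word
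of type $(a,b)$ is given by
\[
\varepsilon_1=a,\qquad \varepsilon_i=\operatorname{sign}(\pi_{i+1}-\pi_{i-1})\quad(1<i<n),\qquad \varepsilon_n=b.
\]
Label a pair of adjacent signs by $\omega(\varepsilon,\varepsilon')=y$ if they agree and by
$\omega(\varepsilon,\varepsilon')=x$ if they differ. The weight of $\pi$ is
\[
w_{ab}(\pi)=xy\prod_{i=1}^{n-1}\omega(\varepsilon_i,\varepsilon_{i+1}).
\]
A word of length one has weight $xy$ if $a=b$, and $x^2$ otherwise. The empty word has weight $x$ if $a=b$, and $y$ otherwise.

The factors $+-$ of the sign word of type $(+,+)$ are the exterior wide peaks, so this word changes sign $2\,\ewp(\pi)$ times.
The factors $+-$ of the word of type $(-,+)$ are counted by $\wpk(\pi)$, so it changes sign $2\,\wpk(\pi)+1$ times.
Hence for all $n\geq0$,
\begin{equation}\label{PQ}
P_n=\sum_{\pi\in\Sn_n}w_{++}(\pi),\qquad Q_n=\sum_{\pi\in\Sn_n}w_{-+}(\pi).
\end{equation}

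We shall cut $\pi$ at the largest entry among the positions of one parity. One comparison between entries of
the other parity crosses the cut. It does not affect the weight, because
\begin{equation}\label{key}
\omega(+,\varepsilon)\,\omega(\varepsilon,-)=xy\qquad\mbox{for both signs }\varepsilon.
\end{equation}

\begin{lem}\label{factor}
Let $n\geq2$, and let $\pi_i$ be the largest entry in the positions congruent to $i$ modulo $2$.
Assume that $a=+$ if $i$ is even, and that $b=-$ if $n-i$ is odd. Then
\[
w_{ab}(\pi)=w_{a+}(\pi_1\cdots\pi_{i-1})\;w_{-b}(\pi_{i+1}\cdots\pi_n).
\]
The same holds for $n=1$ when $(a,b)\neq(-,+)$.
\end{lem}

\pf The case $n=1$ is immediate from the conventions, so let $n\geq2$. If $i\geq2$, then $\varepsilon_{i-1}=+$.
This follows from $\pi_i>\pi_{i-2}$ when $i\geq3$, and from $a=+$ when $i=2$. Thus
$\varepsilon_1\cdots\varepsilon_{i-1}$ is the sign word of the left factor, and
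\[
xy\prod_{j=1}^{i-2}\omega(\varepsilon_j,\varepsilon_{j+1})=w_{a+}(\pi_1\cdots\pi_{i-1}).
\]
In the same way, if $i<n$, then $\varepsilon_{i+1}=-$ and
\[
xy\prod_{j=i+1}^{n-1}\omega(\varepsilon_j,\varepsilon_{j+1})=w_{-b}(\pi_{i+1}\cdots\pi_n).
\]
For $1<i<n$, the two remaining labels have product $xy$ by \eqref{key}. For $i=1$, the remaining label is
$\omega(a,-)=w_{a+}(\emptyset)$. For $i=n$, it is $\omega(+,b)=w_{-b}(\emptyset)$. \qed

\begin{example}
The sign word of type $(+,+)$ of $2567143$ is ${+}{+}{+}{-}{-}{+}{+}$, with weight $x^3y^5$. The largest entry in an odd
position is $6$, and the two factors have weights $w_{++}(25)=xy^2$ and $w_{-+}(7143)=x^2y^3$.
\end{example}

For $q>0$, choose $\pi\in\Sn_n$ with probability proportional to $q^{\inv_2(\pi)}$, and let $f_n^{ab}$ be the
expected value of $w_{ab}(\pi)$. Both $w_{ab}$ and $\inv_2$ depend only on the patterns of the subsequences
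$\pi_1\pi_3\cdots$ and $\pi_2\pi_4\cdots$, and each pair of patterns comes from $\binom{n}{\lfloor n/2\rfloor}$ permutations.
So these two patterns are independent, and each has probability proportional to $q^{\inv}$.
Taking the reverse complement of $\pi$ preserves $\inv_2$ and reverses the sign word, which gives
\begin{equation}\label{rc}
f_n^{+-}=f_n^{-+}.
\end{equation}

\begin{thm}\label{rec}
Let $n\geq1$ and $(a,b)\neq(-,+)$. Let $C$ be the set of odd elements or the set of even elements of $\{1,\ldots,n\}$.
Assume that $a=+$ if $1\notin C$, and that $b=-$ if $n\notin C$. Then, with $m=|C|$,
\[
[m]\,f_n^{ab}=\sum_{i\in C}q^{\lfloor (n-i)/2\rfloor}f_{i-1}^{a+}\,f_{n-i}^{-b}.
\]
\end{thm}

\pf Call a random permutation $q$-distributed if its probability is proportional to $q^{\inv}$. We use two standard facts.
First, the patterns of a prefix and of the complementary suffix are independent and $q$-distributed, since the number
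of inversions between them depends only on their sets of values. Second, in length $m$ the largest entry is followed
by exactly $\ell$ entries with probability $q^\ell/[m]$, and deleting it leaves a $q$-distributed permutation
independent of $\ell$.

By the second fact, the largest entry with position in $C$ is $\pi_i$ with probability $q^{\lfloor (n-i)/2\rfloor}/[m]$.
Given $i$, the two facts show that the four subsequences of either parity on either side of $i$ have independent
$q$-distributed patterns. Now take expectations in Lemma \ref{factor}. \qed

\section{Connection to the Painlev\'e transcendents}\label{sec3}

We first take $q=1$ and turn Theorem \ref{rec} into differential equations.

\begin{thm}\label{system}
We have $X(0)=x$, $Y(0)=y$, $Z(0)=0$, and
\begin{equation}\label{top}
X'=2YZ,\qquad Y'=2XZ,\qquad Z'+\frac Zt=2XY,
\end{equation}
\begin{equation}\label{Ueq}
U'+\frac Ut=2X^2,\qquad U'-\frac Ut=2Z^2.
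\end{equation}
\end{thm}

\pf Put $p_n=P_n/n!$ and $r_n=Q_n/n!$. Complementation changes every sign, so at $q=1$ relations \eqref{PQ} and \eqref{rc} give
$f_n^{++}=f_n^{--}=p_n$ and $f_n^{+-}=f_n^{-+}=r_n$. Apply Theorem \ref{rec} to the type $(+,+)$ with $n\in C$, and to the
type $(+,-)$ with both choices of $C$. For $n\geq1$ we get
\[
\Bigl\lceil\frac n2\Bigr\rceil p_n=\sum_{j\ \rm even}r_j\,p_{n-1-j},\qquad
\Bigl\lceil\frac n2\Bigr\rceil r_n=\sum_{j\ \rm even}p_j\,p_{n-1-j},\qquad
\Bigl\lfloor\frac n2\Bigr\rfloor r_n=\sum_{j\ \rm odd}p_j\,p_{n-1-j},
\]
where $0\leq j<n$. Multiply by $2t^{n-1}$ and sum over even $n$ and odd $n$ separately.
The first recurrence gives the equations for $X$ and $Z$. The other two give the equations for $Y$ and $U$. \qed

For instance, the recurrences yield
\begin{align*}
P_4&=6(xy^4+3x^3y^2),& P_5&=10(xy^5+10x^3y^3+x^5y),\\
P_6&=20(xy^6+25x^3y^4+10x^5y^2),& P_7&=35(xy^7+71x^3y^5+71x^5y^3+x^7y).
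\end{align*}
Without the term $Z/t$, the system \eqref{top} would be, up to scaling, that of the grammar
$x\rightarrow yz$, $y\rightarrow xz$, $z\rightarrow xy$ for the Jacobi elliptic functions, studied by Dumont \cite{Dumont}.

\medskip
\noindent{\it Proof of Theorem \ref{main}.}
Equation \eqref{P3} can be written as
\begin{equation}\label{P3log}
\Bigl(\frac{tv'}{v}\Bigr)'=t\Bigl(v^2-\frac{u^2}{v^2}\Bigr).
\end{equation}
This determines the coefficients of $v$ one after another from $v(0)$, so the solution is unique.

By \eqref{top}, the series $Y^2-X^2$ is constant, hence equal to $u$. Set $v=X+Y$. Then $Y-X=u/v$ and $v'=2Zv$, so that
\begin{equation}\label{XYZ}
X=\frac{v^2-u}{2v},\qquad Y=\frac{v^2+u}{2v},\qquad Z=\frac{v'}{2v}.
\end{equation}
The equation $(tZ)'=2tXY$ now becomes \eqref{P3log}. Subtracting the two equations in \eqref{Ueq} gives $U=t(X^2-Z^2)$.
Substituting \eqref{XYZ} into $P=X+Z$ and $Q=Y+U$ gives the stated formulas. \qed

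The next proof uses the classification of classical solutions of the third Painlev\'e equation of type $D_8$;
see also \cite[Theorem 2.1]{OO}.

\begin{thm}\emph{\bf(Ohyama--Kawamuko--Sakai--Okamoto \cite{OKSO})}\label{D8}
The only classical solutions $g(s)$ of
\[
\Bigl(s\frac{d}{ds}\Bigr)^2\log g=g-\frac sg
\]
are the algebraic solutions $g=\pm\sqrt s$.
\end{thm}

\noindent{\it Proof of Theorem \ref{nonclassical}.}
The series converge near $0$, because $|p_n|$ and $|r_n|$ are at most $\max(|x|,|y|)^{n+1}$.
Since $x+y\neq0$, Theorem \ref{main} holds at the given values of $x$ and $y$.
Theorem \ref{system} gives $Q'=2XZ+X^2+Z^2=P^2$, so it suffices to treat $P$.

Suppose that $P$ is classical. We have $v'=2Pv-v^2+u$, so $v=\phi'/\phi$ for a solution of the linear equation
$\phi''=2P\phi'+u\phi$. Hence $v$ is classical. Put
\[
s=\frac{u^2t^4}{64},\qquad g=\frac{t^2v^2}{8}.
\]
As $u\neq0$, this is an algebraic change of variable, and such changes preserve classical functions. By \eqref{P3log},
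\[
\Bigl(s\frac{d}{ds}\Bigr)^2\log g=\frac18\Bigl(t\frac d{dt}\Bigr)^2\log v
=\frac{t^2}{8}\Bigl(v^2-\frac{u^2}{v^2}\Bigr)=g-\frac sg.
\]
Theorem \ref{D8} forces $g^2=s$, that is, $v^4=u^2$. At $t=0$ this says $(x+y)^2=(y-x)^2$, which contradicts $xy\neq0$. \qed

\noindent{\it Proof of Theorem \ref{tau}.}
The function $\tau$ is entire because $\sum_{|\lambda|=n}H_\lambda^{-2}=1/n!$. The formulas for $X^2$, $Y^2$ and $Z^2$
have been established above. It remains to compute $U$.

For $m\geq2$, take $\pi$ uniformly at random in $\Sn_{2m}$ and read its indices modulo $2m$.
Put $\varepsilon_i=\operatorname{sign}(\pi_{i+1}-\pi_{i-1})=\pm1$ for all $i$, and let $W$ be the product of the $2m$ labels
$\omega(\varepsilon_i,\varepsilon_{i+1})$ around the cycle. Rotate the smallest entry to position $0$.
Then $\varepsilon_1=+$ and $\varepsilon_{2m-1}=-$, so \eqref{key} gives
\begin{equation}\label{EW}
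\mathbb E\,W=f_{2m-1}^{+-}=r_{2m-1}.
\end{equation}

Call the edge $\{i,i+1\}$ of the cycle \emph{open} if $\varepsilon_i=\varepsilon_{i+1}=(-1)^i$.
Two open edges cannot share a vertex. Since $\sum_i(-1)^i(\varepsilon_i+\varepsilon_{i+1})=0$, exactly half of the
edges labeled $y$ are open. If there are $N$ open edges, it follows that $W=x^{2m-2N}(x^2+u)^N$. Expanding the power, we obtain
\begin{equation}\label{match}
\mathbb E\,W=\sum_{M}x^{2m-2|M|}u^{|M|}\Pr(\mbox{every edge of $M$ is open}),
\end{equation}
where $M$ runs over the matchings of the cycle.

A perfect matching contributes nothing, since the signs cannot all be equal. Any other matching leaves $2j\geq2$
vertices unmatched, and these alternate in parity. Starting from an odd unmatched vertex, record the numbers
$a_1,b_1,\ldots,a_j,b_j$ of edges of $M$ between successive unmatched vertices. The edges counted by $a_\ell$ must
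carry the signs $++$, and those counted by $b_\ell$ the signs $--$.

The signs of odd index compare neighboring terms of the cyclic sequence $\pi_2,\pi_4,\ldots,\pi_{2m}$.
The odd unmatched vertices cut this sequence into $j$ segments, and the $\ell$-th segment must consist of $a_\ell$ rises followed
by $b_\ell$ descents. Likewise, the entries in odd positions are cut into segments with $b_\ell$ descents followed by
$a_{\ell+1}$ rises, where $a_{j+1}=a_1$. The $2j$ segments are disjoint, so the probability in \eqref{match} equals
\[
\prod_{\ell=1}^jh(a_\ell,b_\ell)\,h(b_\ell,a_{\ell+1}),\qquad
h(a,b)=\frac{\binom{a+b}{a}}{(a+b+1)!}=\frac1{a!\,b!\,(a+b+1)}.
\]
A matching together with one of its $j$ odd unmatched vertices is the same thing as one of the $m$ odd vertices
together with a sequence $(a_1,b_1,\ldots,a_j,b_j)$ of sum $m-j$. Let $A$ be the matrix with entries
$A_{ab}=u^at^{a+b+1}h(a,b)$ for $a,b\geq0$. Then \eqref{EW} and \eqref{match} give
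\[
\frac{r_{2m-1}}{m}=[t^{2m}]\sum_{j\geq1}\frac{x^{2j}}{j}\operatorname{tr}A^{2j}.
\]
This also holds for $m=1$, where both sides equal $x^2$. Modulo any power of $t$, the matrix $A$ has only finitely many
nonzero entries. Therefore
\begin{equation}\label{logdet}
\sum_{m\geq1}r_{2m-1}\frac{t^{2m}}{m}=-\log\det(1-x^2A^2).
\end{equation}
By the Cauchy--Binet formula,
\[
\det(1-x^2A^2)=\sum_{d\geq0}(-x^2)^d\sum_{|I|=|J|=d}\det A_{I,J}\,\det A_{J,I}.
\]
The pairs $(I,J)$ are the Frobenius coordinates of the partitions $\lambda$ with $d(\lambda)=d$, and
$|\lambda|=d+\sum_{a\in I}a+\sum_{b\in J}b$. Giambelli's formula \cite[I.3, Example 9]{Mac}, under the specialization
$s_\lambda\mapsto1/H_\lambda$, gives $\det(h(a,b))_{a\in I,\,b\in J}=1/H_\lambda$. So the determinant equals $\tau$.
Differentiating \eqref{logdet} yields $2U=-\tau'/\tau$. \qed

\noindent{\it Proof of Theorem \ref{qthm}.}
The coefficients in \eqref{qP5} are rational in $q$, so we may assume $0<q<1$. Define
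\[
A=\sum_{m\geq0}f_{2m}^{++}\theta^m,\quad B=\sum_{m\geq0}f_{2m}^{--}\theta^m,\quad
R=\sum_{m\geq0}f_{2m+1}^{++}\theta^m,\quad S=\sum_{m\geq0}f_{2m+1}^{--}\theta^m.
\]
By \eqref{rc}, we have $\mathcal Y=\sum_m f_{2m}^{-+}\theta^m=\sum_m f_{2m}^{+-}\theta^m$.
A subscript $j$ will denote evaluation at $q^j\theta$, and we put $\delta=1-q$. Theorem \ref{rec} gives
\begin{align}
R_0-qR_1&=\delta A_0\mathcal Y_1,\label{q1}\\
A_0-A_1&=\delta\theta R_0\mathcal Y_1,&\mathcal Y_0-\mathcal Y_1&=\delta\theta R_0B_1,\label{q2}\\
B_0-B_1&=\delta\theta\,\mathcal Y_0S_1,&\mathcal Y_0-\mathcal Y_1&=\delta\theta A_0S_1.\label{q3}
\end{align}
Here \eqref{q1} comes from odd $n$ and the odd positions, \eqref{q2} from even $n$ and the even positions, and
\eqref{q3} from even $n$ and the odd positions. Eliminating $R_0$ from \eqref{q2} and $S_1$ from \eqref{q3}, we find
\[
(A_0-A_1)B_1=(\mathcal Y_0-\mathcal Y_1)\mathcal Y_1,\qquad A_0(B_0-B_1)=\mathcal Y_0(\mathcal Y_0-\mathcal Y_1).
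\]
The sum of these identities shows that $\mathcal Y^2-AB$ is invariant under $\theta\mapsto q\theta$. It therefore equals its
constant term $u$. The first identity then reads $A_0B_1=\mathcal Y_0\mathcal Y_1-u$. Dividing by $A_1B_1$, and then shifting, gives
\begin{equation}\label{ratio}
\frac{A_0}{A_1}=\frac{\mathcal Y_0\mathcal Y_1-u}{\mathcal Y_1^2-u},\qquad
\frac{A_1}{A_2}=\frac{\mathcal Y_1\mathcal Y_2-u}{\mathcal Y_2^2-u}.
\end{equation}
Next, \eqref{q1} and the first equation of \eqref{q2} give
\[
\frac{A_0-A_1}{\mathcal Y_1}-\frac{A_1-A_2}{\mathcal Y_2}=\delta^2\theta A_0\mathcal Y_1.
\]
Multiplying by $\mathcal Y_1/A_1$ and using the second formula of \eqref{ratio}, we obtain
\[
\frac{A_0}{A_1}\bigl(1-\delta^2\theta\,\mathcal Y_1^2\bigr)
=1+\frac{\mathcal Y_1(\mathcal Y_1-\mathcal Y_2)}{\mathcal Y_1\mathcal Y_2-u}
=\frac{\mathcal Y_1^2-u}{\mathcal Y_1\mathcal Y_2-u}.
\]
With the first formula of \eqref{ratio}, this is \eqref{qP5}. \qed

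\section{Specializations and consequences}\label{sec4}

The weights excluded in Theorem \ref{nonclassical} do give classical functions. For $x=y=1$, we have $v=2/(1-t^2)$ and
$P=Q=1/(1-t)$. For $y=1$, the coefficient of $x$ in $P_n$ is $\binom n{\lfloor n/2\rfloor}$, since a permutation has no
exterior wide peak exactly when both of its parity subsequences increase. The corresponding series is the sum
$I_0(2t)+I_1(2t)$ of modified Bessel functions.

\begin{cor}\label{gamma}
For $m\geq0$, we have $Q_{2m}(x,y)=P_{2m}(y,x)$, and there are numbers $\gamma_{m,j}\geq0$ such that
\[
\sum_{\pi\in\Sn_{2m+1}}z^{\ewp(\pi)}=\sum_{0\leq j\leq m/2}\gamma_{m,j}\,z^j(1+z)^{m-2j}.
\]
In particular, this polynomial is palindromic and unimodal.
\end{cor}

\pf The system \eqref{top} determines $X,Y,Z$ from $x,y$ and is symmetric in $X$ and $Y$. This gives the first assertion.
For $E=XY$ and $F=X^2+Y^2$, it implies
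\[
E'=2ZF,\qquad F'=8ZE,\qquad (tZ)'=2tE.
\]
By induction, each coefficient of $Z$ is a polynomial in $xy$ and $x^2+y^2$ with nonnegative coefficients.
As $P_{2m+1}$ is odd in $x$ and homogeneous of degree $2m+2$, only the terms $(xy)^{2j+1}(x^2+y^2)^{m-2j}$ occur.
Divide by $x$, and set $y=1$ and $z=x^2$. \qed

A context-free grammar, as used in \cite{FL}, assigns a Laurent polynomial to each variable of a finite set $V$, and so defines
a derivation $D$. Say that it \emph{generates} the sequence $\varphi(D^nf)$, where $f$ is a Laurent polynomial and $\varphi$
substitutes values for the variables. The values must be nonzero for the variables that occur with negative exponents.
We allow the coefficients and values to lie in any field containing $\mathbb Q(x,y)$.

\begin{cor}\label{nogrammar}
With $x,y$ indeterminates, no context-free grammar generates $(P_n)$ or $(Q_n)$.
\end{cor}

\pf We use a standard reduction modulo a prime. The coefficients, the values and the required inverses generate a domain
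that is finitely generated over $\mathbb Z[x,y]$. For every large prime $p$, the natural map from $\mathbb Z[x,y]$ to the
algebraic closure of $\mathbb F_p(x,y)$ extends to this domain \cite[Proposition 5.23]{AM}. After this reduction, the ideal
generated by the elements $(\xi-\varphi(\xi))^p$ for $\xi\in V$ has finite codimension, is stable under $D$, and is killed by
$\varphi$. By the Cayley--Hamilton theorem, the reduced sequence satisfies a monic linear recurrence with constant coefficients.

Both $P_n$ and $Q_n$ are divisible by $\binom{n}{\lfloor n/2\rfloor}$, as noted in Section \ref{sec2}, and this number is a multiple of
$p$ for $p^j\leq n\leq2p^j-2$. The reduced sequence thus has arbitrarily long runs of zeros, so it is eventually zero.
But for $n=2p^j$, the coefficient of $xy^n$ in $P_n$ is $\binom{2p^j}{p^j}\equiv2\pmod p$, and $Q_n(x,y)=P_n(y,x)$.
This is a contradiction for odd $p$. \qed

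\noindent{\it Proof of Theorem \ref{avoid}.}
We realize the weight of a wide peak as a conditional probability. Call a permutation \emph{admissible} if there is a
residue $\rho$ modulo $7$ such that the following conditions hold whenever the indices lie between $1$ and $n$:
\begin{enumerate}
\item[(i)] $\pi_j>\pi_{j+1}$ if $j-\rho\equiv1,5$, and $\pi_j<\pi_{j+1}$ if $j-\rho\equiv2,3,4$;
\item[(ii)] if $j\equiv\rho$, $\pi_j<\pi_{j+14}$ and $\pi_{j+7}>\pi_{j+21}$, then $\pi_{j+8}<\pi_{j+13}$.
\end{enumerate}
Under (i), three successive rises start exactly at the positions $j\equiv\rho+2$. Hence any ten consecutive entries determine
$\rho$. It follows that a permutation of length at least $22$ is admissible if and only if it avoids, as consecutive patterns,
all inadmissible permutations of length $22$.

Fix $\rho$. Suppose that $N$ positions are congruent to $\rho$, with $a\leq6$ positions before the first and $b\leq 6$ after the
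last, so that $n=a+b+7N-6$. Between these positions lie $N-1$ blocks of six entries. In a uniformly random permutation, the patterns
of these blocks, of the two end blocks, and of the $N$ distinguished entries are independent.

Let $c$, $\alpha_a$ and $\beta_b$ be the probabilities that a full block, the first block and the last block satisfy (i).
They are positive. Let $\kappa$ be the probability that a full block satisfying (i) has its first entry smaller than its last.
The blocks $213465$ and $612354$ show that $0<\kappa<1$. Condition (ii) restricts one block for each wide peak of the
distinguished subsequence, and different wide peaks restrict different blocks. So the probability of (i) and (ii) is
\[
\alpha_a\beta_b\,c^{N-1}\frac1{N!}\sum_{\sigma\in\Sn_N}\kappa^{\wpk(\sigma)}.
\]
Thus the generating function of the avoiders differs by a polynomial from
\[
\Bigl(\sum_{a=0}^6\alpha_at^a\Bigr)\Bigl(\sum_{b=0}^6\beta_bt^b\Bigr)\frac{Q(ct^7)-1}{\kappa c\,t^6},
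\qquad\mbox{where }x=\sqrt\kappa,\ y=1.
\]
It is differentially algebraic by Theorem \ref{main}, and it is not classical by Theorem \ref{nonclassical}. \qed

\section{Other widths}\label{sec5}

Write $\tan\theta=\sum_mT_m\theta^m$. We shall reduce Theorem \ref{widths} to the following fact.

\begin{lem}\label{had}
For $k\geq2$, the series $G_k(\theta)=\sum_mT_m^k\,\theta^m$ is not differentially algebraic.
\end{lem}

\pf Let $d_k(N)$ be the number of ordered factorizations of $|N|$ into $k$ positive factors. For odd $m$, we have
$T_m=2(2/\pi)^{m+1}\sum_j j^{-m-1}$, summed over odd $j>0$. Hence, up to a constant factor and a scaling of $\theta$,
the derivative of $G_k$ is the meromorphic function
\[
g(\theta)=\sum_{N\in\mathbb Z,\ N\ \rm odd}\frac{d_k(N)}{(N-\theta)^2}.
\]
Suppose that $g$ is differentially algebraic. Then $g,g',\ldots,g^{(r-1)}$ are algebraically dependent over $\mathbb C$ for some $r$.
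At an even integer $M$,
\[
\frac{g^{(j)}(M)}{(j+1)!}=\sum_{h\ \rm odd}d_k(M+h)\,h^{-j-2}.
\]
Put $h_i=2i-1$ for $1\leq i\leq r$. The $r\times r$ matrix $(h_i^{-j-2})$ is invertible. So an invertible linear change of
$g,\ldots,g^{(r-1)}$ gives functions $L_1,\ldots,L_r$ with
\begin{equation}\label{Li}
L_i(M)=d_k(M+h_i)+O(E(M)),\qquad E(M)=\sum_{h\ {\rm odd},\ h\neq h_1,\ldots,h_r}\frac{d_k(M+h)}{h^2}.
\end{equation}
These functions satisfy a nonzero polynomial relation $\Psi(L_1,\ldots,L_r)=0$, of total degree $\Delta\geq1$, say.
We shall choose $M$ so that one monomial of $\Psi$ dominates the others.

Fix disjoint sets $S_1,\ldots,S_r$ of primes greater than $2r$, of sizes $s_i=(\Delta+1)^i$, and let $S$ be their union.
Let $a\rightarrow\infty$ through the integers; implied constants will not depend on $a$, $M$ or $h$. Put
\[
K=2\prod_{p\in S}p^a,\qquad J=(3K)^{k-1},\qquad b=a^{k-1}.
\]
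Choose an even $M_0\in[0,K)$ with $p^a\mid M_0+h_i$ for all $i$ and all $p\in S_i$. Let $M$ run over the numbers $M_0+K\ell$
with $1\leq\ell\leq J$. Factor $d_k=d_Sd^*$, where $d_S$ is the contribution of the primes in $S$.

Let $h$ be odd with $|h|\leq KJ$. Then $|M+h|^{1-1/k}\leq(3KJ)^{1-1/k}=J$. Removing a largest factor from each factorization
shows that $d^*(M+h)\leq k\sum_e d_{k-1}(e)$, summed over the divisors $e\leq J$ of $M+h$ that are prime to $K$.
Each such $e$ divides $M+h$ for at most $2J/e$ values of $\ell$. Therefore the average of $d^*(M+h)$ over $\ell$ is at most
\[
2k\sum_{e\leq J}\frac{d_{k-1}(e)}e\leq2k(1+\log J)^{k-1}=O(b).
\]

Suppose also that $h\neq h_1,\ldots,h_r$, and let $p\in S_i$. If $p^a\nmid h-h_i$, then $p$ has the same exponent in $M+h$ as in
$h-h_i$. Otherwise $|h-h_i|\geq p^a$, while the exponent of $p$ in $M+h$ is $O(a)$. In both cases the exponent is $O(\log(2|h|))$.
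Since $d_k(p^\nu)=\binom{\nu+k-1}{k-1}$, we get $d_S(M+h)=O(|h|^{1/2})$. For $|h|>KJ$, we have $|M+h|\leq3|h|$, and the usual
divisor bound gives $d_k(M+h)=O(|h|^{1/2})$. It follows that the average of $E(M)$ is $O(b)$. Hence some $M$ satisfies
\[
E(M)+\sum_{i=1}^rd^*(M+h_i)=O(b).
\]

The primes of $S_i$ occur in $M+h_i$ with exponents between $a$ and $O(a)$. The other primes of $S$ do not occur, as they
exceed $2r$. Since $s_i\geq2$, formula \eqref{Li} gives
\[
b^{s_i}\ll|L_i(M)|\ll b^{s_i+1}.
\]
A monomial $\prod_iL_i(M)^{e_i}$ of $\Psi$ thus has size between constant multiples of $b^\sigma$ and $b^{\sigma+\Delta}$, where
$\sigma=\sum_ie_is_i$. For different monomials, the numbers $\sigma$ are different multiples of $\Delta+1$. So one monomial dominates
as $a\rightarrow\infty$, which contradicts $\Psi(L_1,\ldots,L_r)=0$. \qed

\noindent{\it Proof of Theorem \ref{widths}.}
If a series in $\mathbb C[z][[t]]$ is differentially algebraic over $\mathbb C(z,t)$, then so is its specialization at any
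$z=z_0$. To see this, clear denominators in the equation and divide by the largest power of $z-z_0$ common to its coefficients.
Differential algebraicity is also preserved by sums and by algebraic changes of variable, hence by extracting the
terms whose exponents are multiples of $k$. For a uniformly random $\pi\in\Sn_{km}$, the $k$ subsequences indexed by the residue
classes modulo $k$ have independent uniform patterns.

For $\des_k$, put $z=-1$. The Eulerian polynomials satisfy
\[
\sum_{m\geq1}\sum_{\sigma\in\Sn_m}(-1)^{\des_1(\sigma)}\frac{\theta^m}{m!}=\tanh\theta.
\]
So for $m\geq1$, the coefficient of $t^{km}$ is the $k$-th power of the coefficient of $\theta^m$ in $\tanh\theta$.
These terms form a nonzero multiple of $G_k((\sqrt{-1}\,t)^k)$, and Lemma \ref{had} applies.

For $\pk_k$ with $k$ odd, we have $2\,\pk_k(\pi)\leq n-k$ when $n\geq k$. Equality holds exactly when the signs of the differences
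$\pi_{i+k}-\pi_i$ read $+-+-\cdots+-$. Replace $(z,t)$ by $(\eta^{-2},\eta t)$, discard the terms with $n<k$, and divide by $\eta^k$.
This gives
\[
\sum_{n\geq k}\sum_{\pi\in\Sn_n}\eta^{\,n-k-2\,\pk_k(\pi)}\frac{t^n}{n!}\in\mathbb C[\eta][[t]].
\]
Set $\eta=0$ and keep the terms with $n=km$. Since $k$ is odd, a permutation contributes exactly when $m$ is odd and each of the
$k$ subsequences is alternating with a prescribed first step. This event has probability $T_m^k$. The resulting series is $G_k(t^k)$,
and Lemma \ref{had} applies again. \qed

\begin{thebibliography}{99}
\small

\bibitem{AM} M.F. Atiyah and I.G. Macdonald, Introduction to Commutative Algebra, Addison-Wesley, 1969.

\bibitem{BDJ} J. Baik, P. Deift and K. Johansson, On the distribution of the length of the longest increasing subsequence of random permutations, J. Amer. Math. Soc. 12 (1999) 1119--1178.

\bibitem{BCG} N.R. Beaton, A.R. Conway and A.J. Guttmann, On consecutive pattern-avoiding permutations of length 4, 5 and beyond, arXiv:1704.08839.

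\bibitem{BOO} A. Borodin, A. Okounkov and G. Olshanski, Asymptotics of Plancherel measures for symmetric groups, J. Amer. Math. Soc. 13 (2000) 481--515.

\bibitem{CS} L. Carlitz and R. Scoville, Generalized Eulerian numbers: combinatorial applications, J. Reine Angew. Math. 265 (1974) 110--137.

\bibitem{CSV} L. Carlitz, R. Scoville and T. Vaughan, Enumeration of pairs of permutations, Discrete Math. 14 (1976) 215--239.

\bibitem{Chen} W.Y.C. Chen, Context-free grammars, differential operators and formal power series, Theoret. Comput. Sci. 117 (1993) 113--129.

\bibitem{Davis} R. Davis, Width-$k$ generalizations of classical permutation statistics, arXiv:1701.04788.

\bibitem{DFM} L. Di Vizio, G. Fernandes and M. Mishna, Inhomogeneous order 1 iterative functional equations with applications to combinatorics, arXiv:2309.07680.

\bibitem{Dumont} D. Dumont, A combinatorial interpretation for the Schett recurrence on the Jacobian elliptic functions, Math. Comp. 33 (1979) 1293--1297.

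\bibitem{EN03} S. Elizalde and M. Noy, Consecutive patterns in permutations, Adv. in Appl. Math. 30 (2003) 110--125.

\bibitem{EN12} S. Elizalde and M. Noy, Clusters, generating functions and asymptotics for consecutive patterns in permutations, Adv. in Appl. Math. 49 (2012) 351--374.

\bibitem{FW} P.J. Forrester and N.S. Witte, Application of the $\tau$-function theory of Painlev\'e equations to random matrices: PV, PIII, the LUE, JUE and CUE, arXiv:math-ph/0201051.

\bibitem{FL} A.M. Fu and F.Z.K. Li, Joint distributions of permutation statistics and the parabolic cylinder functions, arXiv:1809.07465.

\bibitem{GL} P. Gavrylenko and O. Lisovyy, Pure $SU(2)$ gauge theory partition function and generalized Bessel kernel, arXiv:1705.01869.

\bibitem{Gessel} I.M. Gessel, Symmetric functions and P-recursiveness, J. Combin. Theory Ser. A 53 (1990) 257--285.

\bibitem{Mac} I.G. Macdonald, Symmetric Functions and Hall Polynomials, 2nd ed., Oxford University Press, 1995.

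\bibitem{MTW} B.M. McCoy, C.A. Tracy and T.T. Wu, Painlev\'e functions of the third kind, J. Math. Phys. 18 (1977) 1058--1092.

\bibitem{OEIS} The On-Line Encyclopedia of Integer Sequences, sequence A008971.

\bibitem{OKSO} Y. Ohyama, H. Kawamuko, H. Sakai and K. Okamoto, Studies on the Painlev\'e equations V, third Painlev\'e equations of special type $P_{\rm III}(D_7)$ and $P_{\rm III}(D_8)$, J. Math. Sci. Univ. Tokyo 13 (2006) 145--204.

\bibitem{OO} Y. Ohyama and S. Okumura, R. Fuchs' problem of the Painlev\'e equations from the first to the fifth, arXiv:math/0512243.

\bibitem{RGH} A. Ramani, B. Grammaticos and J. Hietarinta, Discrete versions of the Painlev\'e equations, Phys. Rev. Lett. 67 (1991) 1829--1832.

\bibitem{SU} J. Sack and H. \'Ulfarsson, Refined inversion statistics on permutations, Electron. J. Combin. 19(1) (2012) P29.

\bibitem{TW} C.A. Tracy and H. Widom, Level spacing distributions and the Bessel kernel, Comm. Math. Phys. 161 (1994) 289--309.

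\bibitem{Um} H. Umemura, Birational automorphism groups and differential equations, Nagoya Math. J. 119 (1990) 1--80.

\end{thebibliography}

\end{document}
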